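\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HL}{\mathsf{HL}}
\newcommand{\GL}{\mathsf{GHL}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\TP}{\mathsf{Type}}
\newcommand{\mos}{\mathsf{m}}
\newcommand{\Cen}{\mathsf{Cen}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\gdia}[2]{\langle{\geq}\,#1\ #2\rangle}

\title{A Short Construction of Interpolants\\ for Hybrid Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

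\begin{document}
\maketitle

\begin{abstract}
In modal logics with nominals, a valid implication need not have a Craig interpolant. Jung, Ko{\l}odziejski, and Wolter proved for six standard logics of this kind that an interpolant, if there is one, can be computed in fourfold exponential time, and they later lowered the bound to triply exponential time. Both proofs use hypermosaic elimination. We give a short, self-contained proof of the triply exponential time bound, and hence of the original theorem. One argument covers modal logic with nominals and its extensions by the @-operator, the universal modality, and graded modalities. It rests on a single model construction and on a recursion that splits one class of points at a time.
\end{abstract}

\section{Introduction}

A \emph{Craig interpolant} for a valid implication $\varphi\to\psi$ is a formula that follows from $\varphi$, implies $\psi$, and mentions only non-logical symbols occurring in both. In knowledge representation, interpolants are used as definitions and as separators of data examples~\cite{JKK}, and for these purposes one needs the formula itself.

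Hybrid modal logics extend modal logic by \emph{nominals}, atoms that hold at exactly one point. The standard decidable ones lack the Craig interpolation property, that is, some of their valid implications have no interpolant~\cite{ABM}. Whether a given implication has one can be decided by searching for bisimilar models~\cite{AJMOW}. When the search fails, however, the interpolant is obtained by compactness, which says nothing about its size.

We consider the basic hybrid logic $\Hmc$, its extension $\Hmc_@$ by the @-operator, and the further extension $\Hmc_{@,U}$ by the universal modality. These three logics form the family $\HL$, and their extensions by graded modalities form the family $\GL$. Jung, Ko{\l}odziejski, and Wolter~\cite[Theorem~1]{JKW} showed that in all six logics an interpolant, if it exists, can be constructed in fourfold exponential time. Our aim is a simple proof of their theorem. We obtain it in the following stronger form.

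\begin{theorem}\label{thm:main}
Let $\Lmc\in\HL\cup\GL$. If $\varphi,\psi\in\Lmc$ have total size $n$ and $\varphi\to\psi$ has a Craig interpolant in $\Lmc$, then such an interpolant can be computed in time $2^{2^{2^{O(n)}}}$. The same bound holds for its size.
\end{theorem}

The contribution is the proof. A triply exponential bound was already obtained in the extended version~\cite{JKWext} of~\cite{JKW}, which treats the four logics without @ as a primitive and remarks that @ can be added. The proofs in both versions characterize the existence of interpolants by bisimulations and then eliminate \emph{hypermosaics}, which are sets of pairs of sets of types. Formulae are extracted along the elimination, and the argument is afterwards lifted to graded modalities.

We use none of these steps. We color the points of models of $\varphi$ and of $\neg\psi$, and keep for each color a list of the types allowed on either side. The \emph{star} of a point is what the shared language can say, in at most one step, about its atoms and the colors it sees. The \emph{census} of a model counts its points of each type and color, up to a threshold. With a census fixed on each side, there are two possibilities.
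\begin{description}
\item[(assemble)] For every color, the listed types can all have the same star. Then we build two models in which points of equal color are indistinguishable. So if an interpolant exists, the colors already tell $\varphi$ from $\neg\psi$.
\item[(split)] For some color, every star rules out a listed type. Then we split this color according to the type ruled out. The new colors are definable from the old ones and have shorter lists.
\end{description}
A color with a list of length $k$ is replaced by $k$ colors with lists of length $k-1$. Splitting therefore stops after at most doubly exponentially many steps, and this gives the bound. The proof needs no compactness argument, no witness conditions, and no counting functions, and it relies on no result from the literature.

\subparagraph{Related Work.}
Several ingredients come from~\cite{JKW}. Our stars are a variant of its star-types, and we use its counting threshold. Censuses take over the role of its successively refined nominal cases. Our lists are the \emph{mosaics} used in~\cite{JW,AJMOW} to decide whether interpolants exist. The idea of refuting a mosaic by giving each type a consequence, so that these consequences are jointly unsatisfiable, appears in~\cite{JKWdl} and underlies (split). Reading distinguishing formulae off a partition refinement is classical for a single finite model~\cite{KS,Cleaveland}, and (assemble) is a relative of filtration~\cite{BdRV}. We combine cases by a disjunction over the first side and a conjunction over the second, as in the warm-up of~\cite{JKW}. Nesting this step is the translation of communication protocols into formulae due to Karchmer and Wigderson~\cite{KW}, which Kraj\'{\i}\v{c}ek~\cite{Krajicek} applied to interpolation. The simplification comes from two observations: for a fixed census, stars can be chosen independently of each other (Lemma~\ref{lem:assemble}), and progress can then be measured one color at a time (Lemmas~\ref{lem:split} and~\ref{lem:correct}).

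\section{Preliminaries}

Formulae of $\Gmc_{@,U}$ are built from propositional variables $p$, nominals $a$, and relation symbols $R$ by the grammar
\[
\varphi,\psi ::= \top\mid p\mid a\mid\neg\varphi\mid\varphi\wedge\psi\mid\gdia{k}{R}\varphi\mid @_a\varphi\mid\dia{U}\varphi ,
\]
where the \emph{grade} $k$ is a positive integer. We write $\dia{R}\varphi$ for $\gdia{1}{R}\varphi$ and $[R]\varphi$ for $\neg\dia{R}\neg\varphi$. The remaining graded modalities are abbreviations: $\langle{\leq}\,k\ R\rangle\varphi$ stands for $\neg\gdia{k{+}1}{R}\varphi$, and $\gdia{0}{R}\varphi$ for $\top\vee\dia{R}\varphi$. Empty conjunctions are $\top$ and empty disjunctions are $\bot$. Omitting $\dia{U}$ gives the logic $\Gmc_@$, and omitting @ as well gives $\Gmc$. Allowing only the grade $1$ in these three logics gives $\Hmc_{@,U}$, $\Hmc_@$, and $\Hmc$.

A \emph{model} $\M$ has a non-empty set of \emph{points}. It interprets each variable as a set of points, each relation symbol as a binary relation, and each nominal as a singleton. Atoms and Boolean connectives are evaluated as usual. We have $\M,w\models\gdia{k}{R}\varphi$ if at least $k$ distinct $R$-successors of $w$ satisfy $\varphi$. The formula $\dia{U}\varphi$ holds if some point of $\M$ satisfies $\varphi$, and $@_a\varphi$ holds if some point satisfies both $a$ and $\varphi$.

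The \emph{size} $|\varphi|$ counts the nodes of the syntax tree of $\varphi$ and the binary digits of its grades. (All grades we output are at most exponential in the input size, so our bounds also hold for unary coding.) A \emph{signature} $\sigma$ is a finite set of variables, nominals, and relation symbols. We write $\sig(\varphi)$ for the set of such symbols in $\varphi$, and $\Lmc(\sigma)$ for the set of $\varphi\in\Lmc$ with $\sig(\varphi)\subseteq\sigma$.

An \emph{$\Lmc(\sigma)$-separator} for $\varphi_1,\varphi_2$ is a formula in $\Lmc(\sigma)$ that, in every model, is true wherever $\varphi_1$ holds and false wherever $\varphi_2$ holds. The Craig interpolants in $\Lmc$ for $\varphi\to\psi$ are precisely the $\Lmc(\sigma)$-separators for $\varphi,\neg\psi$ with $\sigma=\sig(\varphi)\cap\sig(\psi)$. Theorem~\ref{thm:main} is therefore a special case of the following.

\begin{theorem}\label{thm:sep}
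Let $\Lmc\in\HL\cup\GL$. There is an algorithm that, given $\varphi_1,\varphi_2\in\Gmc_{@,U}$ and a signature $\sigma$, returns an $\Lmc(\sigma)$-separator for $\varphi_1,\varphi_2$ or correctly reports that there is none. It runs in time $2^{2^{2^{O(n)}}}$, where $n=|\varphi_1|+|\varphi_2|+|\sigma|$.
\end{theorem}

\section{Separators in Hybrid and Graded Hybrid Logics}

Fix $\Lmc,\varphi_1,\varphi_2,\sigma$ as in Theorem~\ref{thm:sep}, and let $\tau=\sigma\cup\sig(\varphi_1)\cup\sig(\varphi_2)$. Let $\Phi$ consist of the subformulae of $\varphi_1$ and $\varphi_2$ together with all variables and nominals in $\tau$. Let $\TP$ be the set of all subsets of $\Phi$. The \emph{type} of a point is the set of formulae from $\Phi$ that it satisfies. Let $\kappa$ be the largest grade in $\varphi_1,\varphi_2$, or $1$ if there is none, and put $\lambda=\kappa\cdot|\TP|$.

\begin{definition}
A \emph{palette} is a finite set $C$ of propositional variables outside $\tau$, called \emph{colors}, together with a \emph{mosaic} $\mos(x)\subseteq\{1,2\}\times\TP$ for each $x\in C$. A model is \emph{$C$-colored} if each point satisfies exactly one color from $C$. For $i\in\{1,2\}$, it is an \emph{$i$-model over $C$} if in addition $(i,t)\in\mos(x)$ whenever some point has type $t$ and color $x$.
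\end{definition}

Given a palette $C$, let $\Delta$ consist of the variables and nominals in $\sigma$ and of those formulae
\[
\gdia{k}{R}y,\qquad @_ay,\qquad \dia{U}y
\qquad\qquad(R,a\in\sigma,\ \ y\in C,\ \ 1\leq k\leq\lambda)
\]
that belong to $\Lmc$. The construction depends on $\Lmc$ only through $\Delta$. A \emph{star} is a subset of $\Delta$, and the star \emph{of a point} is the set of formulae from $\Delta$ that it satisfies. Thus a point has star $\delta$ if and only if it satisfies the $\Lmc(\sigma\cup C)$-formula
\[
\widehat\delta=\bigwedge_{\chi\in\delta}\chi\ \wedge\bigwedge_{\chi\in\Delta\setminus\delta}\neg\chi .
\]

\begin{definition}
The \emph{census} of a $C$-colored model is the function $c$ on $\TP\times C$ given by
\[
c(t,x)=\min(\lambda,\ \text{the number of points of type $t$ and color $x$}).
\]
The set of censuses of $i$-models over $C$ is denoted $\Cen_i(C)$. A star $\delta$ is \emph{available} to $t$ under $c$, written $\delta\in\Av(c,t)$, if some $C$-colored model with census $c$ has a point with type $t$ and star $\delta$.
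\end{definition}

A census determines which pairs of a type and a color occur. Hence every $C$-colored model whose census lies in $\Cen_i(C)$ is an $i$-model.

\subsection{Model Assembly}

Because of nominals, the stars of different points constrain each other.

\begin{example}
Let $\sigma=\{R\}$ and $C=\{y,z\}$, and let $t$ contain $\dia{R}a\wedge[R]a$ for a nominal $a$. If the point named $a$ has color $y$, then the star of every point of type $t$ contains $\dia{R}y$ and omits $\dia{R}z$. If it has color $z$, the reverse holds. So no model has points of type $t$ with stars of both kinds. The census records the color of $a$, and under a fixed census at most one kind is available to~$t$.
\end{example}

The next lemma shows that fixing the census removes all such constraints.

\begin{lemma}\label{lem:assemble}
Let $c$ be the census of a $C$-colored model. For every $(t,x)$ with $c(t,x)>0$, choose a star $\delta_{t,x}\in\Av(c,t)$. Then there is a $C$-colored model $\N$ such that
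\begin{enumerate}[label=(\alph*)]
\item for all $t$ and $x$, exactly $c(t,x)$ points have type $t$ and color $x$;
\item every point of type $t$ and color $x$ has star $\delta_{t,x}$;
\item for all $R\in\tau$ and $y\in C$, every point has at most $\lambda$ $R$-successors of color~$y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points of $\N$ are the triples $(t,x,j)$ with $1\leq j\leq c(t,x)$. We call $(t,x)$ the \emph{label} of such a point. It gets the color $x$ and satisfies exactly those variables and nominals from $\tau$ that belong to $t$. Each nominal $a\in\tau$ then holds at exactly one point, because a model with census $c$ has exactly one point whose type contains $a$. Symbols outside $\tau\cup C$ are interpreted arbitrarily.

To define the edges leaving $v=(t,x,j)$, fix a \emph{donor} for $v$: a point $u$ with type $t$ and star $\delta_{t,x}$ in a $C$-colored model $\M$ with census $c$. For each $R\in\tau$ and $y\in C$, take the $R$-successors of $u$ of color $y$. If there are more than $\lambda$, keep exactly $\lambda$ of them, in such a way that of each type either all or at least $\kappa$ are kept. This is possible since $\lambda=\kappa\cdot|\TP|$. Otherwise keep all of them. If $\ell$ points of type $s$ are kept, then $\ell\leq c(s,y)$, and we make $(s,y,1),\dots,(s,y,\ell)$ $R$-successors of~$v$. This completes the definition of $\N$.

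For every point $v$ with donor $u$ in $\M$, and all $R\in\tau$, $s\in\TP$, $y\in C$, we have:
\begin{enumerate}[label=(\arabic*)]
\item The number of $R$-successors of $v$ of color $y$ is the minimum of $\lambda$ and the corresponding number for $u$.
\item The number of $R$-successors of $v$ with label $(s,y)$ and the number of $R$-successors of $u$ with type $s$ and color $y$ are equal or both at least $\kappa$.
\item The label $(s,y)$ occurs in $\N$ if and only if $\M$ has a point of type $s$ and color~$y$.
\end{enumerate}

We show by induction on $\chi\in\Phi$, for all points $v=(t,x,j)$ at once, that $\N,v\models\chi$ if and only if $\chi\in t$, that is, if and only if the donor $u$ of $v$ satisfies $\chi$. The atomic and Boolean cases are immediate. Let $\chi=\gdia{k}{R}\chi'$. By induction, a point of $\N$ satisfies $\chi'$ exactly when its label $(s,y)$ has $\chi'\in s$. Summing (2) over these labels shows that the numbers of $R$-successors of $v$ and of $u$ satisfying $\chi'$ are equal or both at least $\kappa$. Since $k\leq\kappa$, the points $v$ and $u$ agree on $\chi$. Finally, $\dia{U}\chi'$ says that some point satisfies $\chi'$, and $@_a\chi'$ says that some point satisfies $a$ and $\chi'$. By induction and (3), each holds in $\N$ if and only if it holds in~$\M$.

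So $(t,x,j)$ has type $t$, which proves (a). A point and its donor agree on the variables and nominals in $\sigma$ since they have the same type. They agree on $\gdia{k}{R}y$ for $k\leq\lambda$ by (1), and on $@_ay$ and $\dia{U}y$ by (3). This proves (b), and (c) follows from~(1).
\end{proof}

Now consider a pair of censuses $c_1\in\Cen_1(C)$ and $c_2\in\Cen_2(C)$. The colors in which $\varphi_i$ is satisfied on side $i$ form the set
\[
X_i=\{x\in C\mid c_i(t,x)>0\text{ for some $t$ with }\varphi_i\in t\}.
\]
Call a color $x$ \emph{stable} for $c_1,c_2$ if there is a star $\delta_x$ such that $\delta_x\in\Av(c_i,t)$ for all $(i,t)\in\mos(x)$.

\begin{lemma}\label{lem:stable}
If $X_1\cap X_2\neq\emptyset$ and all colors are stable for $c_1,c_2$, then $\varphi_1,\varphi_2$ have no $\Lmc(\sigma)$-separator.
\end{lemma}

\begin{proof}
If $c_i(t,x)>0$, then $(i,t)\in\mos(x)$ and hence $\delta_x\in\Av(c_i,t)$. So we may apply Lemma~\ref{lem:assemble} to $c_i$ with $\delta_{t,x}=\delta_x$. We obtain models $\N_1,\N_2$ in which every point of color $x$ has star $\delta_x$.

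We claim that any two points of the same color, each taken from $\N_1$ or $\N_2$, agree on all $\theta\in\Lmc(\sigma)$. The proof is by induction on $\theta$. Variables and nominals from $\sigma$ belong to $\Delta$, and the Boolean cases are immediate. Suppose that the claim holds for $\theta$. Then there is a set $D\subseteq C$ such that $\theta$ is equivalent to $\bigvee D$ in both models. If $O$ is one of the operators $\dia{R}$, $@_a$, $\dia{U}$ and is allowed in $\Lmc(\sigma)$, then $O\theta$ is equivalent in both models to $\bigvee_{y\in D}Oy$, whose disjuncts belong to $\Delta$. If $\Lmc$ is graded and $R\in\sigma$, then by (c) the star of a point determines the exact number of its $R$-successors of each color. It therefore determines the truth value of $\gdia{k}{R}\theta$ for every $k$, including $k>\lambda$. This proves the claim.

Take $x\in X_1\cap X_2$. By (a), each $\N_i$ has a point of color $x$ satisfying $\varphi_i$. A separator would distinguish these two points, contradicting the claim.
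\end{proof}

\subsection{Separator Construction}

During the construction, separators may mention colors. A \emph{$C$-separator} is an $\Lmc(\sigma\cup C)$-formula that is true wherever $\varphi_1$ holds in a $1$-model over $C$, and false wherever $\varphi_2$ holds in a $2$-model over $C$.

Let $C_0$ be the palette with a single color $x_0$ and $\mos(x_0)=\{1,2\}\times\TP$. Making $x_0$ true everywhere turns any model into both a $1$-model and a $2$-model over $C_0$. Substituting $\top$ for $x_0$ in a $C_0$-separator therefore gives an $\Lmc(\sigma)$-separator for $\varphi_1,\varphi_2$.

Suppose that $x\in C$ is not stable for $c_1\in\Cen_1(C)$ and $c_2\in\Cen_2(C)$. Then for every star $\delta$ we can choose a pair
\[
f(\delta)=(i,t)\in\mos(x)\qquad\text{with}\qquad\delta\notin\Av(c_i,t).
\]
To \emph{split} $x$, replace it by fresh colors $x_e$, one for each $e\in\mos(x)$, and leave the other colors and their mosaics unchanged. The mosaics of the new colors, and a substitution $\rho$ defining these colors, are
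\[
\mos(x_e)=\mos(x)\setminus\{e\}
\qquad\text{and}\qquad
\rho(x_e)=x\wedge\bigvee_{f(\delta)=e}\widehat\delta .
\]
Denote the resulting palette by $C'$. For $\theta\in\Lmc(\sigma\cup C')$, let $\theta\rho\in\Lmc(\sigma\cup C)$ be the result of replacing each $x_e$ by $\rho(x_e)$.

\begin{lemma}\label{lem:split}
Let $\theta$ be a $C'$-separator, let $i\in\{1,2\}$, and let $\M$ be a $C$-colored model with census $c_i$. If $\M,w\models\varphi_i$, then $\M,w\models\theta\rho$ if and only if $i=1$.
\end{lemma}

\begin{proof}
Obtain $\M'$ from $\M$ by interpreting each $x_e$ as the set of points satisfying $\rho(x_e)$. Types do not change, and $\M,w\models\theta\rho$ if and only if $\M',w\models\theta$. It thus suffices to show that $\M'$ is an $i$-model over $C'$.

Since $\M$ is an $i$-model over $C$, only points of color $x$ need to be checked. Let such a point have type $t$ and star $\delta$ in $\M$. Then $(i,t)\in\mos(x)$, and its unique color from $C'$ is $x_{f(\delta)}$. The model $\M$ itself shows that $\delta\in\Av(c_i,t)$. Hence $f(\delta)\neq(i,t)$, and so $(i,t)\in\mos(x_{f(\delta)})$.
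\end{proof}

\medskip\noindent
\emph{Procedure $\Sep(C)$.} For each pair $c_1\in\Cen_1(C)$, $c_2\in\Cen_2(C)$, with its sets $X_1,X_2$, proceed as follows.
\begin{enumerate}
\item If $X_1\cap X_2=\emptyset$, put $\theta_{c_1,c_2}=\bigvee X_1$.
\item Otherwise, if some color is not stable for $c_1,c_2$, split one such color to obtain $C'$ and $\rho$, and put $\theta_{c_1,c_2}=\Sep(C')\rho$.
\item Otherwise, abort the entire computation and answer ``no''.
\end{enumerate}
Then return
\[
\bigvee_{c_1\in\Cen_1(C)}\ \bigwedge_{c_2\in\Cen_2(C)}\theta_{c_1,c_2}.
\]

To bound the recursion, define the \emph{weight} of a palette $C$ as $\sum_{x\in C}(|\mos(x)|+1)!$.

\begin{lemma}\label{lem:correct}
The recursion depth of $\Sep(C)$ is at most the weight of $C$. If the procedure answers ``no'', then $\varphi_1,\varphi_2$ have no $\Lmc(\sigma)$-separator. Otherwise it returns a $C$-separator.
\end{lemma}

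\begin{proof}
Splitting a color whose mosaic has $k$ elements replaces the summand $(k+1)!$ by $k\cdot k!$. So the weight drops with each recursive call. The answer ``no'' is correct by Lemma~\ref{lem:stable}.

We prove the last statement by induction on the weight. In a $C$-colored model with census $c_1$, the formula $\theta_{c_1,c_2}$ is true wherever $\varphi_1$ holds. In one with census $c_2$, it is false wherever $\varphi_2$ holds. In Case~1 this follows from the definition of $X_1$ and $X_2$, and in Case~2 from the induction hypothesis and Lemma~\ref{lem:split}. Consequently, at a point satisfying $\varphi_1$ in a $1$-model with census $c_1$, the disjunct for $c_1$ is true. At a point satisfying $\varphi_2$ in a $2$-model with census $c_2$, every disjunct has a false conjunct, namely the one for $c_2$.
\end{proof}

\section{Separator Size and Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
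Run $\Sep(C_0)$ and, if it returns a formula, substitute $\top$ for $x_0$. This is correct by Lemma~\ref{lem:correct}, so it remains to implement the procedure within the time bound.

We have $|\Phi|\leq 2n$ and $\kappa\leq 2^n$, so $|\TP|$ and $\lambda$ are $2^{O(n)}$. The weight of $C_0$ is
\[
B=(2|\TP|+1)!=2^{2^{O(n)}}.
\]
It bounds the recursion depth. It also bounds the number of colors in every palette that occurs, since each color contributes at least $1$ to the weight. Hence $|\Delta|\leq 2^{2^{O(n)}}$ in every call.

The sets $\Cen_i(C)$ and $\Av(c,t)$ can be read off small models. Indeed, let $c$ be a census. Then $\Av(c,t)$ is non-empty whenever $c(t,x)>0$, so Lemma~\ref{lem:assemble} yields a model with census $c$ and at most $\lambda\cdot|\TP|\cdot B$ points. If $\delta\in\Av(c,t)$, then $c(t,x)>0$ for some $x$, and the choice $\delta_{t,x}=\delta$ gives such a model containing a point with type $t$ and star $\delta$. It is thus enough to list all $C$-colored models over $\tau\cup C$ up to this doubly exponential size and to evaluate $\Phi$ and $\Delta$ in them.

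The numbers of these models, of censuses, and of stars are all at most triply exponential. So there is a number $E=2^{2^{2^{O(n)}}}$ that bounds, in every call,
\begin{itemize}
\item the number of pairs $c_1,c_2$;
\item the size of each formula $\bigvee X_1$ and $\rho(x_e)$;
\item the time needed to decide which case applies to each pair and to compute these formulae and the palettes $C'$.
\end{itemize}
If all recursive calls made by a call return formulae of size at most $s$, where $s\geq1$, then that call returns a formula of size $O(E^2s)$. As the depth is at most $B$, all formulae have size $E^{O(B)}$. There are $E^{O(B)}$ calls in total, and apart from its recursive calls each takes time polynomial in $E$ and the size of its output. The running time is therefore
\[
E^{O(B)}=2^{\,2^{2^{O(n)}}\cdot\,2^{2^{O(n)}}}=2^{2^{2^{O(n)}}}.\qedhere
\]
\end{proof}

\section{Discussion}

We have proved the interpolant construction theorem of~\cite{JKW} for all six logics, with a triply exponential bound. With the universal modality, triply exponential size cannot be avoided~\cite{JKW,JKWext}. For $\Hmc$ and $\Gmc$, it is shown in~\cite[Theorem~1.2]{JKWext} that doubly exponential size suffices, with triply exponential construction time. Our argument does not give this sharper size bound. Nor does it give the optimal complexity of deciding whether an interpolant exists~\cite{AJMOW}.

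\subparagraph*{Weaker Output Languages.}
In Theorem~\ref{thm:sep}, the input formulae need not belong to $\Lmc$. The theorem therefore covers separators in a weaker logic, such as ungraded separators for graded formulae, a variant discussed in~\cite{JKW}. Background axioms that hold at all points can be added to both inputs by means of the universal modality. Taking $\Lmc=\Hmc$ and a signature without nominals, we can thus compute $\mathcal{ALC}$ interpolants under $\mathcal{ALCQ}$ ontologies, when they exist, in triply exponential time. The time bound stated in~\cite[Theorem~8]{JKWdl} is fourfold exponential.

\subparagraph*{Richer Input Languages.}
Lemma~\ref{lem:assemble} chooses the outgoing edges of each point independently. With inverse relations, an edge also affects the type and star of its target, and the proof no longer applies. We do not know whether a symmetric version of the lemma yields elementary bounds in that setting.

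\end{document}
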